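\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=0.9in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newtheorem{Remark}{Remark}[section]

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Leb}{Leb}
\def\E{\mathbb{E}}
\def\N{\mathbb{N}}
\def\R{\mathbb{R}}
\def\Cc{\mathcal{C}}
\def\Ac{\mathcal{A}}
\def\Pc{\mathcal{P}}

\title{A Short Proof of the Convergence of Entropy-Regularized Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For an infinite-horizon entropy-regularized control problem with controlled drift, Huang, Wang, and Zhou proved that the policy iteration algorithm (PIA) converges to the optimal value function, that this function is the unique solution of the exploratory Hamilton--Jacobi--Bellman equation, and that it enjoys higher regularity. We give a short proof of their full theorem. Its only input from elliptic theory is the linear Schauder theorem, which already serves to define the iterates. Applied to one fixed operator and combined with two calculus inequalities, it shows that the largest $\Cc^{2,1/4}$ norm $M$ among the first $n$ iterates obeys $M\le C(1+M)^{3/4}$, with $C$ independent of $n$. The argument covers every discount rate and needs neither regularity in the action nor a cone condition on the action space. In a separate calculation, we show that the convergence is geometric, uniformly on the whole state space.
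\end{abstract}

\textbf{MSC (2020):} 93E20, 49L12, 35B45
\smallskip

\textbf{Keywords:} policy iteration, entropy regularization, Schauder estimate, Landau's inequality.

\section{Introduction}

A {\it policy iteration algorithm} (PIA) alternates between computing the value of a policy and switching to the policy that is greedy for this value. The values $v^n$ so obtained increase to a limit. For a diffusion, the greedy policy depends on derivatives of $v^n$, and the usual way to show that the limit is optimal is to bound these derivatives uniformly in $n$.

For the {\it entropy-regularized} problems of Wang et al.\ \cite{WZZ}, which model exploration in reinforcement learning, such a bound was found by Huang, Wang, and Zhou \cite{HWZ}. Their main result \cite[Theorem 4.1]{HWZ} concerns drift control on an infinite horizon, with any positive discount rate. It states that the limit of the PIA is the optimal value function, gives an optimal relaxed control, is the unique solution of the Hamilton--Jacobi--Bellman (HJB) equation, and has $\lfloor d/2\rfloor+3$ H\"older continuous derivatives, where $d$ is the dimension of the state. The proof chains higher-order Sobolev estimates over about $d/2$ consecutive iterations. It offsets the resulting polynomial loss by a logarithmic bound on the entropy, which requires Lipschitz dependence on the action and a cone condition on the action space.

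Other arguments have since appeared. The simplest one we know of, and the closest to ours, is due to Ma, Wang, and Zhang \cite[Theorem 3.2 (ii)]{MWZ}. They represent the first and second derivatives of $v^n$ by Bismut--Elworthy--Li formulas, and estimate them through the first and second variations of a stochastic flow. They take the classical solvability of the iterative equations and of the HJB equation as known, and higher regularity is not part of their statement. Tran, Wang, and Zhang \cite{TWZ} work with large discount rates. They obtain uniform bounds from Schauder estimates for the policy-dependent operators and, in a second argument, from local $\Cc^{1,\alpha}$ estimates and the entropy bound of \cite{HWZ}. More recently, Miao \cite{Miao}, Deng et al.\ \cite{DWYZ}, and Wang and Zhou \cite{WZ} have treated the harder case of a controlled diffusion coefficient by studying the Bellman residual. These papers use finer estimates for linear equations, and they keep assumptions that limit the growth of the entropy.

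This paper proves all of \cite[Theorem 4.1]{HWZ} by a count of exponents. As in \cite[(3.3) and (3.6)]{MWZ}, we write the equation for $v^n$ as $Lv^n=f^n$, where $L$ does not depend on $n$ and $f^n$ contains the controlled drift. Let $M\ge1$ measure the largest $\Cc^{2,1/4}$ norm among the iterates computed so far. Since the iterates are uniformly bounded, Landau's inequality shows that their gradients are $O(M^{1/2})$. Hence $f^n$ is $O(M^{1/2})$ and its gradient is $O(M^{3/2})$, so that its $\Cc^{0,1/4}$ norm is $O(M^{3/4})$. The Schauder estimate for $L$ then gives
\[
M\le CM^{3/4},
\]
which is the uniform bound; see Proposition~\ref{prop:bound}.

This one step controls the gradient, the Hessian, and the modulus of continuity of the Hessian. It uses no Sobolev space, no separate entropy estimate, and no derivative of a stochastic flow, and it does not distinguish large discount rates from small ones. Nothing is assumed about the HJB equation, whose solvability is a conclusion. We do quote the linear Schauder theorem (Lemma~\ref{lem:schauder}), whereas \cite{MWZ} derive their derivative estimates directly. This adds no tool to the proof, as Schauder theory is also what shows, here and in \cite[Section 3]{HWZ}, that a single step of the PIA is well-defined.

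Several ingredients are borrowed. The outline of monotonicity, compactness, and verification is that of \cite{HWZ}. The view of policy iteration as Newton's method goes back at least to Puterman and Brumelle \cite{PB}, the bounds \eqref{eq:Hbounds} appear in \cite[Lemma 2.2 (i)]{MWZ}, and absorbing lower-order terms by interpolation is a standard device in elliptic theory. Our contribution is the observation that this device closes the estimate for the PIA, even though the gradient of $f^n$ is superlinear in $M$.

Section~\ref{sec:setup} describes the model and the algorithm. Section~\ref{sec:gibbs} evaluates one Gibbs-form policy. Section~\ref{sec:conv} proves the uniform bound and then the main result, Theorem~\ref{thm:main}. It ends with a supplement, not needed for that theorem, which gives a geometric rate for every discount rate.

\subsection{Notation}

Let $\N=\{1,2,\ldots\}$ and $\N_0=\N\cup\{0\}$. We write $|\cdot|$ for the Euclidean norm of a vector, matrix, or tensor, $A'$ for the transpose of $A$, and $\Leb$ for Lebesgue measure. For a function $f$ on $\R^d$, $k\in\N_0$, and $0<\alpha\le1$, set
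\[
\|f\|_k:=\sum_{j=0}^k\sup_{\R^d}|D^jf|,\qquad
[f]_\alpha:=\sup_{x\ne \tilde x}\frac{|f(x)-f(\tilde x)|}{|x-\tilde x|^\alpha},\qquad
\|f\|_{k,\alpha}:=\|f\|_k+[D^kf]_\alpha.
\]
The spaces $\Cc^k$ and $\Cc^{k,\alpha}$ consist of the $k$ times continuously differentiable functions for which the corresponding norm is finite. In particular, their members are {\it bounded, with bounded derivatives}. These are the spaces $\Cc^k(\R^d)$ and $\Cc^{k,\alpha}_{\rm unif}(\R^d)$ of \cite{HWZ}. We will use two elementary inequalities:
\begin{align}
\|Df\|_0&\le 2\|f\|_0^{1/2}\|D^2f\|_0^{1/2},&& f\in\Cc^2,\label{eq:landau}\\
[f]_\alpha&\le 2\|f\|_0^{1-\alpha}\|Df\|_0^{\alpha},&& f\in\Cc^1.\label{eq:holder}
\end{align}
The first is Landau's inequality. It follows by minimizing over $t>0$ the bound $|Df(x)|\le \frac2t\|f\|_0+\frac t2\|D^2f\|_0$ given by Taylor's formula. The second holds because $|f(x)-f(\tilde x)|$ is bounded both by $2\|f\|_0$ and by $\|Df\|_0|x-\tilde x|$.

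\section{The Model and Preliminaries}\label{sec:setup}

Let $W$ be a $\bar d$-dimensional Brownian motion on a filtered probability space. Let $U\subset\R^\ell$ satisfy $0<\Leb(U)<\infty$, and let $\Pc(U)$ be the set of probability densities on $U$. We are given constants $\rho,\lambda>0$ and Borel functions $b:\R^d\times U\to\R^d$, $r:\R^d\times U\to\R$, and $\sigma:\R^d\to\R^{d\times\bar d}$. Put
\[
\Lambda_k:=\sup_{u\in U}\big\{\|b(\cdot,u)\|_k+\|r(\cdot,u)\|_k\big\}+\|\sigma\|_k,
\]
where $\Lambda_k<\infty$ is understood to include membership of these functions in $\Cc^k$. {\it Throughout the paper} we assume that, for some $\eta_0>0$,
\begin{equation}\label{eq:standing}
\Lambda_1<\infty\qquad\text{and}\qquad \xi'\sigma(x)\sigma(x)'\xi\ge\eta_0|\xi|^2\quad\forall x,\xi\in\R^d.
\end{equation}

A {\it relaxed control} is a measurable, adapted, $\Pc(U)$-valued process $\pi$. Its state process and its value are
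\begin{gather}
dX_t=\bigg(\int_U b(X_t,u)\pi_t(u)\,du\bigg)dt+\sigma(X_t)\,dW_t,\qquad X_0=x,\label{eq:sde}\\
V^\pi(x):=\E_x\bigg[\int_0^\infty e^{-\rho t}\int_U\big(r(X_t,u)-\lambda\ln\pi_t(u)\big)\pi_t(u)\,du\,dt\bigg].\label{eq:value}
\end{gather}
The integral over $U$ in \eqref{eq:value} is bounded above, as $-s\ln s\le1$ and $\Leb(U)<\infty$. Thus $V^\pi(x)\in[-\infty,\infty)$. The set $\Ac$ of {\it admissible} controls consists of those $\pi$ for which, for every $x$, \eqref{eq:sde} has a unique strong solution and $V^\pi(x)$ is finite. The subset $\Ac_M$ consists of the feedback controls $\pi_t=\pi(X_t,\cdot)$, which we identify with the functions $\pi(x,u)$. The optimal value is $V^*:=\sup_{\pi\in\Ac}V^\pi$.

\subsection{The Algorithm}

For $x,y\in\R^d$, $u\in U$, and $\varpi\in\Pc(U)$, let $g(x,y,u):=b(x,u)\cdot y+r(x,u)$ and define
\begin{align*}
h(x,y,\varpi)&:=\int_U\big(g(x,y,u)-\lambda\ln\varpi(u)\big)\varpi(u)\,du,&
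H(x,y)&:=\lambda\ln\int_Ue^{g(x,y,u)/\lambda}\,du,\\
\Gamma(x,y,u)&:=e^{(g(x,y,u)-H(x,y))/\lambda},&
\hat b(x,y)&:=\int_Ub(x,u)\Gamma(x,y,u)\,du.
\end{align*}
Here $\Gamma(x,y,\cdot)\in\Pc(U)$ is the Gibbs density. Since $g=H+\lambda\ln\Gamma$, Jensen's inequality gives
\begin{equation}\label{eq:gibbs}
h(x,y,\varpi)=H(x,y)-\lambda\int_U\varpi(u)\ln\frac{\varpi(u)}{\Gamma(x,y,u)}\,du\le H(x,y),
\end{equation}
with equality for $\varpi=\Gamma(x,y,\cdot)$. As $h$ is affine in its second argument, it follows that
\begin{equation}\label{eq:tangent}
h\big(x,z,\Gamma(x,y,\cdot)\big)=H(x,y)+\hat b(x,y)\cdot(z-y)\qquad\forall x,y,z\in\R^d.
\end{equation}
By \eqref{eq:gibbs}, $H=\sup_\varpi h(\cdot,\cdot,\varpi)$. The exploratory HJB equation therefore reads
\begin{equation}\label{eq:hjb}
Lv=H(\cdot,Dv),\qquad\text{where}\quad Lv:=\rho v-\tfrac12\tr(\sigma\sigma'D^2v).
\end{equation}
The PIA starts from any $v^0\in\Cc^{1,1}$ and sets
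\begin{equation}\label{eq:pia}
\pi^n(x,u):=\Gamma(x,Dv^{n-1}(x),u),\qquad v^n:=V^{\pi^n},\qquad n\in\N.
\end{equation}

\subsection{Two Elementary Lemmas}

The first lemma collects what we need to know about the Hamiltonian.

\begin{Lemma}\label{lem:H}
Let $\Lambda_k<\infty$ for some $k\in\N$. Then $H$ and $\hat b$ have continuous derivatives of orders $0,\ldots,k$, which are bounded on $\R^d\times\{|y|\le R\}$ for each $R>0$. Moreover, $D_yH=\hat b$ and, for a constant $C$,
\begin{equation}\label{eq:Hbounds}
|\hat b|+|D_y\hat b|\le C,\qquad |H|+|D_xH|+|D_x\hat b|\le C(1+|y|)\qquad\text{on }\R^d\times\R^d.
\end{equation}
\end{Lemma}

\begin{proof}
For $|y|\le R$, the $(x,y)$-derivatives of $g$ and $b$ of orders $0,\ldots,k$ are bounded uniformly in $(x,y,u)$. Hence we may differentiate $k$ times under the integral signs, and $\int_Ue^{g/\lambda}du$ is bounded away from zero. This proves the first claim. For any first-order partial derivative $\partial$ in $(x,y)$,
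\[
\partial H=\int_U(\partial g)\,\Gamma\,du,\qquad
\partial\hat b=\int_U\Big(\partial b+\frac{\partial g-\partial H}{\lambda}\,b\Big)\Gamma\,du.
\]
Also, $|H-\lambda\ln\Leb(U)|\le\sup_u|g|$. The remaining claims follow, because $\int_U\Gamma\,du=1$, $D_yg=b$, and $|g|+|D_xg|\le C(1+|y|)$.
\end{proof}

The second lemma will serve for policy evaluation, policy improvement, and verification alike.

\begin{Lemma}\label{lem:ito}
Let $\pi$ be a relaxed control and let $X$ solve \eqref{eq:sde}. For every $w\in\Cc^2$,
\begin{equation}\label{eq:ito}
V^\pi(x)-w(x)=\E_x\bigg[\int_0^\infty e^{-\rho t}\Big(h\big(X_t,Dw(X_t),\pi_t\big)-Lw(X_t)\Big)dt\bigg].
\end{equation}
\end{Lemma}

\begin{proof}
Apply It\^o's formula to $e^{-\rho t}w(X_t)$ on $[0,T]$, take expectations, and let $T\to\infty$. Since $b$, $\sigma$, $w$, $Dw$, and $D^2w$ are bounded, we get
\[
-w(x)=\E_x\bigg[\int_0^\infty e^{-\rho t}\bigg(\int_Ub(X_t,u)\cdot Dw(X_t)\,\pi_t(u)\,du-Lw(X_t)\bigg)dt\bigg].
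\]
Adding \eqref{eq:value} gives \eqref{eq:ito}.
\end{proof}

\section{Evaluation of a Gibbs-Form Policy}\label{sec:gibbs}

We recall the Schauder theorem for linear equations on the whole space. See \cite[Section 4.3]{Krylov} for existence and the estimate, and \cite[Section 2.9]{Krylov} for the maximum principle, which gives uniqueness.

\begin{Lemma}\label{lem:schauder}
Let $j\in\N_0$ and $0<\alpha<1$. Suppose that $\sigma$ and $\beta:\R^d\to\R^d$ belong to $\Cc^{j,\alpha}$, with $\sigma$ elliptic as in \eqref{eq:standing}. For each $f\in\Cc^{j,\alpha}$, the equation $Lw-\beta\cdot Dw=f$ has exactly one solution $w\in\Cc^2$. It belongs to $\Cc^{j+2,\alpha}$ and satisfies $\|w\|_{j+2,\alpha}\le C\|f\|_{j,\alpha}$, where $C$ does not depend on $f$.
\end{Lemma}

We will use the estimate only with $\beta=0$, so the dependence of $C$ on $\beta$ never matters.

\begin{Proposition}\label{prop:eval}
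Let $v\in\Cc^{1,1}$ and $\pi(x,u):=\Gamma(x,Dv(x),u)$. Then $\pi\in\Ac_M$, $V^\pi\in\Cc^{2,\alpha}$ for all $0<\alpha<1$, and
\[
LV^\pi=H(\cdot,Dv)+\hat b(\cdot,Dv)\cdot(DV^\pi-Dv).
\]
\end{Proposition}

\begin{proof}
By Lemma~\ref{lem:H}, the functions $\beta:=\hat b(\cdot,Dv)$ and $f:=H(\cdot,Dv)-\beta\cdot Dv$ are bounded and Lipschitz. The coefficients of \eqref{eq:sde} under $\pi$ are $\beta$ and $\sigma$, so there is a unique strong solution. Lemma~\ref{lem:schauder} provides $w\in\Cc^{2,\alpha}$ with
\[
Lw=f+\beta\cdot Dw=H(\cdot,Dv)+\hat b(\cdot,Dv)\cdot(Dw-Dv).
\]
By \eqref{eq:tangent}, the integrand in \eqref{eq:ito} vanishes for this $w$. Thus $V^\pi=w$, and in particular $V^\pi$ is finite.
\end{proof}

\begin{Corollary}\label{cor:compare}
Let $w\in\Cc^2$ and $\pi(x,u):=\Gamma(x,Dw(x),u)$, so that $\pi\in\Ac_M$.
\begin{enumerate}[\normalfont(i)]
\item If $Lw\le H(\cdot,Dw)$, then $w\le V^\pi$.
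\item If $Lw\ge H(\cdot,Dw)$, then $w\ge V^*$.
\end{enumerate}
\end{Corollary}

\begin{proof}
By \eqref{eq:gibbs}, the term in large parentheses in \eqref{eq:ito} is at most $(H(\cdot,Dw)-Lw)(X_t)$ for every admissible control, with equality for $\pi$.
\end{proof}

\section{Improvement and Convergence of the PIA}\label{sec:conv}

Since $\Cc^{2,\alpha}\subset\Cc^{1,1}$, Proposition~\ref{prop:eval} applies at every step of \eqref{eq:pia}. For all $n\in\N$ and $0<\alpha<1$, we thus have $\pi^n\in\Ac_M$, $v^n\in\Cc^{2,\alpha}$, and
\begin{equation}\label{eq:newton}
Lv^n=H(\cdot,Dv^{n-1})+\hat b(\cdot,Dv^{n-1})\cdot(Dv^n-Dv^{n-1})\le H(\cdot,Dv^n),
\end{equation}
where the inequality comes from \eqref{eq:tangent} and \eqref{eq:gibbs}. Apply Corollary~\ref{cor:compare} (i) to $v^n$, and Corollary~\ref{cor:compare} (ii) to the constant $\|H(\cdot,0)\|_0/\rho$. This yields
\begin{equation}\label{eq:monotone}
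-\|v^1\|_0\le v^1\le v^2\le\cdots\le V^*\le\|H(\cdot,0)\|_0/\rho.
\end{equation}
Hence $\sup_n\|v^n\|_0<\infty$, and the pointwise limit $v^*:=\lim_{n\to\infty}v^n$ exists.

\subsection{The Uniform Bound}

The next result is the key step. Its proof replaces Sections 4.1--4.3 and Proposition 4.2 of \cite{HWZ}.

\begin{Proposition}\label{prop:bound}
The iterates \eqref{eq:pia} satisfy $\sup_{n\in\N}\|v^n\|_{2,1/4}<\infty$.
\end{Proposition}

\begin{proof}
Fix $N\ge2$ and consider the finite number
\[
M:=1+\max_{1\le n\le N}\|v^n\|_{2,1/4}.
\]
Below, $C$ denotes constants that depend only on the model and on $v^1$, and not on $n$ or $N$. For $2\le n\le N$, write $p:=Dv^{n-1}$ and $q:=Dv^n$. By \eqref{eq:landau} and \eqref{eq:monotone},
\[
\|p\|_0+\|q\|_0\le CM^{1/2},\qquad \|Dp\|_0+\|Dq\|_0\le 2M.
\]
By \eqref{eq:newton}, $Lv^n=f:=H+\hat b\cdot(q-p)$, where $H$, $\hat b$, and their partial derivatives are evaluated at $(x,p(x))$. Since $D_yH=\hat b$, the chain rule gives
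\[
\partial_if=H_{x_i}+\hat b\cdot\partial_iq+\big(\hat b_{x_i}+(D_y\hat b)\,\partial_ip\big)\cdot(q-p),\qquad i=1,\ldots,d.
\]
It follows from \eqref{eq:Hbounds} that $\|f\|_0\le CM^{1/2}$ and $\|Df\|_0\le CM^{3/2}$. Lemma~\ref{lem:schauder} (with $j=0$ and $\beta=0$) and \eqref{eq:holder} now give
\[
\|v^n\|_{2,1/4}\le C\|f\|_{0,1/4}\le CM^{1/2}+C\big(M^{1/2}\big)^{3/4}\big(M^{3/2}\big)^{1/4}\le CM^{3/4}.
\]
Taking the maximum over $n$, we obtain $M\le1+\|v^1\|_{2,1/4}+CM^{3/4}$. As $M\ge1$, this gives $M\le CM^{3/4}$, that is, $M\le C^4$.
\end{proof}

\begin{Remark}
Two obstacles to a direct use of Schauder estimates are identified in \cite[Remark 4.7]{HWZ}. First, the Schauder constant depends on the drift, and hence on $n$. This disappears once the drift is moved into $f$. Second, the $\Cc^1$ norm of the entropy is not sublinear in the norm of the previous iterate. The same is true of our bound for $f$, which is of order $M^{3/2}$. However, the Schauder estimate asks only for the $\Cc^{0,\alpha}$ norm, and this is $O(M^{1/2+\alpha})$. Any $\alpha<1/2$ would therefore do.
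\end{Remark}

\subsection{Optimality of the Limit}

We can now state the main result. For $k=\lfloor d/2\rfloor+2$, it is \cite[Theorem 4.1]{HWZ} with two hypotheses removed: the Lipschitz continuity of $b$ and $r$ in $u$, and the uniform cone condition on $U$.

\begin{Theorem}\label{thm:main}
Assume \eqref{eq:standing}, and let $\Lambda_k<\infty$ for some $k\in\N$. For any $v^0\in\Cc^{1,1}$, the iterates \eqref{eq:pia} converge to $v^*$ locally uniformly, together with their first and second derivatives. Moreover,
\begin{enumerate}[\normalfont(i)]
\item $v^*=V^*$, and $\pi^*(x,u):=\Gamma(x,Dv^*(x),u)$ belongs to $\Ac_M$ and is optimal;
\item $v^*$ is the only solution of the HJB equation \eqref{eq:hjb} in $\Cc^2$;
\item $v^*\in\Cc^{k+1,\alpha}$ for all $0<\alpha<1$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Proposition~\ref{prop:bound} and the Arzel\`a--Ascoli theorem, every subsequence of $\{v^n\}$ has a further subsequence that converges locally uniformly together with its first two derivatives. The limit can only be $v^*$. Hence the whole sequence converges in this sense, and the uniform bound gives $v^*\in\Cc^2$. In particular, $Dv^n-Dv^{n-1}\to0$ pointwise. Letting $n\to\infty$ in the equality in \eqref{eq:newton} shows that $v^*$ solves \eqref{eq:hjb}.

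Let $w\in\Cc^2$ be any solution of \eqref{eq:hjb}, and let $\pi(x,u):=\Gamma(x,Dw(x),u)$. Then $\pi\in\Ac_M$ and both parts of Corollary~\ref{cor:compare} apply, so that
\[
V^*\le w\le V^\pi\le V^*.
\]
This proves (i) and (ii).

For (iii), fix $0<\alpha<1$. We show by induction that $v^*\in\Cc^{j+1,\alpha}$ for $j=0,\ldots,k$. The case $j=0$ holds because $\Cc^2\subset\Cc^{1,\alpha}$. Suppose that the claim holds for some $j\le k-1$, so that $Dv^*\in\Cc^{j,\alpha}$. By Lemma~\ref{lem:H}, the derivatives of $H$ of orders $0,\ldots,j$ are bounded and Lipschitz on $\R^d\times\{|y|\le\|Dv^*\|_0\}$. The chain rule then gives $H(\cdot,Dv^*)\in\Cc^{j,\alpha}$. As $\sigma\in\Cc^k\subset\Cc^{j,\alpha}$, we may apply Lemma~\ref{lem:schauder} to $Lv^*=H(\cdot,Dv^*)$ and conclude that $v^*\in\Cc^{j+2,\alpha}$.
\end{proof}

\subsection{Discussion: A Rate for Every Discount}

The proof of the main result is complete. Being based on compactness, it gives no rate. For large $\rho$, an exponential rate is obtained in \cite[Remark 3.1]{TWZ} and a super-exponential one in \cite[Theorem 3.2 (i)]{MWZ}. We add a direct argument that works for every $\rho>0$. It bounds the error $V^*-v^n$ by the improvement $v^{n+1}-v^n$ at the same point. Estimates of this type are derived in \cite[Lemmas 4.1 and 5.4]{WZ} by adapting a switching argument from \cite{DWYZ}, and they lead there to algebraic rates in a more general model. When only the drift is controlled, an explicit supersolution is available.

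\begin{Proposition}\label{prop:rate}
Let $B:=\sup_{x,u}|b(x,u)|$, and take $\gamma\in(0,1)$ so small that $2B^2\gamma\le\rho\eta_0(1-\gamma)^2$. Then $E_n:=\|V^*-v^n\|_0$ satisfies, for all $n\in\N$,
\begin{equation}\label{eq:rate}
V^*-v^n\le\gamma^{-1}E_n^{1-\gamma}\,(v^{n+1}-v^n)^\gamma\quad\text{on }\R^d,
\qquad\text{and}\qquad E_{n+1}\le\big(1-\gamma^{1/\gamma}\big)E_n.
\end{equation}
\end{Proposition}

\begin{proof}
By \eqref{eq:monotone}, $E_n$ is finite, and we may assume $E_n>0$. For $\varepsilon>0$, put $z:=v^{n+1}-v^n+\varepsilon$, so that $\varepsilon\le z\le E_n+\varepsilon$. By \eqref{eq:newton},
\[
R:=H(\cdot,Dv^n)-Lv^n\ge0\qquad\text{and}\qquad Lz\ge R-B|Dz|.
\]
Define $\psi:=\gamma^{-1}(E_n+\varepsilon)^{1-\gamma}z^\gamma\in\Cc^2$ and $\theta:=((E_n+\varepsilon)/z)^{1-\gamma}\ge1$. Then $D\psi=\theta Dz$ and
\[
L\psi=\theta\bigg(Lz+(1-\gamma)\Big(\frac{\rho z}{\gamma}+\frac{|\sigma'Dz|^2}{2z}\Big)\bigg)
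\ge\theta\Big(Lz+(1-\gamma)\sqrt{2\rho\eta_0/\gamma}\,|Dz|\Big),
\]
by \eqref{eq:standing} and the inequality of arithmetic and geometric means. The coefficient of $|Dz|$ is at least $2B$, by the choice of $\gamma$. Thus $L\psi\ge\theta(R+B|Dz|)\ge R+B|D\psi|$. Since $|D_yH|=|\hat b|\le B$, we get
\[
L(v^n+\psi)\ge H(\cdot,Dv^n)+B|D\psi|\ge H\big(\cdot,D(v^n+\psi)\big).
\]
Corollary~\ref{cor:compare} (ii) yields $V^*\le v^n+\psi$. Letting $\varepsilon\downarrow0$ proves the first inequality in \eqref{eq:rate}.

Now fix $x$ and set $t:=(V^*-v^n)(x)/E_n\in[0,1]$. The first inequality says that $(v^{n+1}-v^n)(x)\ge(\gamma t)^{1/\gamma}E_n$. As $t\mapsto t-(\gamma t)^{1/\gamma}$ is increasing on $[0,1]$,
\[
0\le(V^*-v^{n+1})(x)\le\big(t-(\gamma t)^{1/\gamma}\big)E_n\le\big(1-\gamma^{1/\gamma}\big)E_n.\qedhere
\]
\end{proof}

\begin{Remark}
The contraction factor in \eqref{eq:rate} can be chosen to depend only on $B^2/(\rho\eta_0)$. It involves neither the dimension, nor the entropy weight $\lambda$, nor any derivative of the coefficients. The proof does not use Proposition~\ref{prop:bound}, so it also establishes $v^*=V^*$ a second time, with no uniform bound on the derivatives of the iterates.
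\end{Remark}

\end{document}
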